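# PERTURBATIONS THAT DETERMINE THE AFFINE TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beer showed that the affine topology is the weakest topology on the proper lower semicontinuous convex functions on a normed space $X$ that makes $f\to\inf f$ continuous, together with $f\to f+g$ for every continuous convex $g$. We ask which families of perturbations $g$ already force this topology. On any Hausdorff locally convex space we give three conditions that are necessary for every family, and sufficient for every family that contains the dual $X'$ or is closed under positive multiples. For normed $X$, the space $X'$ together with one convex function suffices for some choice of that function exactly when $X$ has an equivalent Kadec norm. If it has none, uncountably many nonaffine perturbations are needed.

## Introduction

The value functional $f\to\inf f$ is discontinuous for Mosco convergence, even on the line. To remedy this, Beer [2] introduced the *affine topology* $\tau_A$ on the set $\Gamma(X)$ of proper lower semicontinuous convex functions on a normed space $X$. His main theorem [2, Theorem 3.3] identifies $\tau_A$ as the weakest topology for which the value functional and all the operators $f\to f+g$, with $g$ continuous and convex, are continuous. His proof uses only the affine functions and the multiples of the functions $\|\cdot-x_0\|$, and he notes that it adapts to locally convex spaces.

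The linear perturbations alone are not enough. On the line, let
$$f_n(x)=\max\{0,\,1+x/n\},\qquad f(x)=0 .$$
For each slope $s$ we have $\inf_x(f_n(x)+sx)=\inf_x(f(x)+sx)$ for large $n$, although $\langle f_n\rangle$ tends to $1$ uniformly on bounded sets.

Later work has compared particular convergence notions and particular test functions. The slice topology [3] replaced the Mosco topology in nonreflexive spaces, and Lahrache [10] studied its behavior under addition. Mosco and slice convergence have been described through regularizations [1, 11]. Closest in spirit to the present article are the theorems of Borwein and Fitzpatrick [5] and of Borwein and Vanderwerff [6]. The latter says that Wijsman and slice convergence of closed convex sets in a Banach space agree exactly when the dual norm is weak\* Kadec. We know of no earlier criterion that decides whether a given family of perturbations yields $\tau_A$.

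Our aim is to supply one. For a family $\mathscr G$ of continuous convex functions, let $\tau(\mathscr G)$ be the weakest topology making the value functional and the operators $f\to f+g$, $g\in\mathscr G$, continuous. We introduce three conditions on $\mathscr G$: it generates the topology of $X$, it satisfies a growth condition, and certain recession cones cover $X$. They are always necessary for $\tau(\mathscr G)=\tau_A$, and they are sufficient if $\mathscr G$ contains $X'$ or is closed under positive multiples (Theorem 3.5). For such families we also compute $\tau(\mathscr G)$ when only the last two conditions hold. Without either hypothesis on $\mathscr G$ the three conditions need not suffice, and we obtain only a reduction to the continuity of the functionals $f\to f^*(y)$. If continuity of the maps $f\to tf$, $t>0$, is required as well, the criterion covers every family (Corollary 3.6).

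In §4 we show that, in a normed space, the nonaffine perturbations in Beer's theorem can be cut down to one precisely when $X$ has an equivalent Kadec norm. This includes all separable and all reflexive spaces, but not $\ell_\infty$. In §5 we describe $\tau_A$-convergence through conjugates without assuming reflexivity.

## 2. Preliminaries

Until the end of §3, $X$ is a real Hausdorff locally convex space with dual $X'$. Members of $X'$ are treated as functions on $X$. We write $f^*(y)=-\inf(f-y)$ for the conjugate of $f$, and $I(\cdot,C)$ for the indicator function of $C$. A *perturbation* is a real valued continuous convex function on $X$. For a perturbation $g$ we put
$$T_gf=f+g,\qquad v_g(f)=\inf(f+g)\in[-\infty,\infty)\qquad(f\in\Gamma(X)).$$
The *recession cone* of a perturbation $u$ is
$$\operatorname{rec}u=\{d\in X: u(x+d)\le u(x)\text{ for all }x\in X\}.$$

Each member of $\Gamma(X)$ is the supremum of its continuous affine minorants, and a perturbation has a subgradient in $X'$ at every point. We also use two classical results.

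*Fenchel duality* [14, §2.8]. If $f\in\Gamma(X)$ and $g$ is a perturbation, then
$$\inf(f+g)=\max_{y\in X'}\,\bigl(-f^*(y)-g^*(-y)\bigr).$$

*Theorem of the alternative* [9]. If $\varphi_1,\dots,\varphi_n$ are real convex functions on a convex set $D$ and $\max_i\varphi_i\ge\alpha$ on $D$, then some convex combination of the $\varphi_i$ is at least $\alpha$ on $D$.

For $W\subset X$, $y\in X'$ and $\alpha\in R$, let
$$H(W;\alpha)=\{f\in\Gamma(X):\inf\nolimits_Wf<\alpha\},\qquad \Omega(y;\alpha)=\{f\in\Gamma(X):f^*(y)<\alpha\}.$$

**Definition.** Let $\rho$ be a topology on $X$ that contains the weak topology. Then $\tau_A^\rho$ is the topology on $\Gamma(X)$ generated by the sets $\Omega(y;\alpha)$ and the sets $H(W;\alpha)$ with $W\in\rho$. When $\rho$ is the given topology of $X$, we write $\tau_A$.

For normed $X$ this is Beer's affine topology [2, Lemma 2.2], and it is Hausdorff [2, §2].

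Given a family $\mathscr G$ of perturbations, let $\mathscr S(\mathscr G)$ be the set of finite sums of members of $\mathscr G$. Repetitions are allowed, and so is the empty sum $0$. Let $\rho(\mathscr G)$ be the weakest topology on $X$ making each member of $\mathscr G$ continuous. Let $\tau(\mathscr G)$ be the weakest topology on $\Gamma(X)$ making $v_g$ continuous for each $g\in\mathscr S(\mathscr G)$. Finally, let $\mathscr G^+=\{tg:t>0,\ g\in\mathscr G\}$. The first lemma reconciles this with the description of $\tau(\mathscr G)$ in the Introduction.

**Lemma 2.1.** *The topology $\tau(\mathscr G)$ is the weakest one for which the value functional and all $T_g$, $g\in\mathscr G$, are continuous. If the maps $f\to tf$, $t>0$, are also required to be continuous, the weakest such topology is $\tau(\mathscr G^+)$.*

*Proof.* The identity $v_k\circ T_g=v_{k+g}$ shows that each $T_g$ is $\tau(\mathscr G)$-continuous, and $v_0$ is the value functional. Conversely, $v_{g_1+\dots+g_n}=v_0\circ T_{g_1}\circ\dots\circ T_{g_n}$, so any topology with the stated properties contains $\tau(\mathscr G)$. The second assertion follows from the first and the identities $T_{tg}f=tT_g(f/t)$ and $v_k(tf)=t\,v_{k/t}(f)$. $\square$

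**Lemma 2.2.** *Under the map $x\to I(\cdot,\{x\})$, the inverse image of $\tau(\mathscr G)$ is $\rho(\mathscr G)$, and the inverse image of $\tau_A^\rho$ is $\rho$.*

*Proof.* We have $v_g(I(\cdot,\{x\}))=g(x)$. The inverse image of $H(W;\alpha)$ is $W$ if $\alpha>0$ and is empty otherwise. That of $\Omega(y;\alpha)$ is the weakly open set $\{x:y(x)<\alpha\}$. $\square$

The next lemma is the argument of [2, Lemmas 3.1 and 3.2].

**Lemma 2.3.** *If a perturbation $g$ is $\rho$-continuous, then $v_g$ is $\tau_A^\rho$-continuous.*

*Proof.* Each functional $f\to-f^*(y)$ is lower semicontinuous, so $v_g$ is lower semicontinuous by Fenchel duality. Now suppose $v_g(f)<\alpha$. Choose $x_0$ and $\beta$ with $g(x_0)<\beta$ and $f(x_0)<\alpha-\beta$. Then $H(\{g<\beta\};\alpha-\beta)$ is a neighborhood of $f$ on which $v_g<\alpha$. $\square$

## 3. The value functional and families of perturbations

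Fix a family $\mathscr G$ of perturbations and write $\mathscr S=\mathscr S(\mathscr G)$. Our three conditions are as follows.

**(A)** $\rho(\mathscr G)$ is the given topology of $X$.

**(B)** For each $z\in X'$ there are $g\in\mathscr S$ and a continuous affine function $a$ with $g\ge a+|z|$.

**(C)** For each $y\in X'$ there are $g_1,\dots,g_n\in\mathscr S$ such that every $g_i-y$ is bounded below and
$$X=\bigcup_{i=1}^n\operatorname{rec}(g_i-y).$$

If $X'\subset\mathscr G$, then (C) holds with $n=1$ and $g_1=y$. We begin by showing what (C) means in general.

**Lemma 3.1.** *Let $y\in X'$.*

(1) *If $v_y$ is $\tau(\mathscr G)$-continuous, then (C) holds for this $y$.*

(2) *If $\mathscr G=\mathscr G^+$ and (C) holds for this $y$, then $v_y$ is $\tau(\mathscr G)$-continuous.*

*Proof.* (1) Since $v_y(-y)=0$, there is a basic neighborhood $U$ of $-y$ on which $v_y>-1$. Let $U$ be determined by $v_{g_1},\dots,v_{g_n}$. Put $u_i=g_i-y$, so that $v_{g_i}(-y)=\inf u_i$, and let $J$ be the set of indices $i$ for which $\inf u_i$ is finite. If $J$ were empty, $U$ would contain $-y-1$, where $v_y=-1$. So $J\ne\varnothing$.

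Suppose some $d$ lies outside $\operatorname{rec}u_i$ for every $i\in J$. For each such $i$, choose $x_i$ with $u_i(x_i+d)>u_i(x_i)$, and let $z_i$ be a subgradient of $u_i$ at $x_i+d$. Then $z_i(d)>0$, and $u_i-z_i$ is bounded below. Define
$$\varphi_k=\max_{i\in J}\,(-z_i/k)\qquad(k=1,2,\dots).$$
Since $\varphi_k\to0$ pointwise, $\limsup_k\inf(u_i+\varphi_k)\le\inf u_i$ for every $i\le n$. For $i\in J$ we also have
$$u_i+\varphi_k\ \ge\ \Bigl(1-\frac1k\Bigr)u_i+\frac1k(u_i-z_i)\ \ge\ \Bigl(1-\frac1k\Bigr)\inf u_i+\frac1k\inf(u_i-z_i).$$
Thus $v_{g_i}(\varphi_k-y)\to v_{g_i}(-y)$ for every $i\le n$, and $\varphi_k-y\in U$ for large $k$. But $\varphi_k(td)\to-\infty$ as $t\to\infty$, so $v_y(\varphi_k-y)=-\infty$. This contradiction shows that the cones $\operatorname{rec}u_i$, $i\in J$, cover $X$.

(2) Take $g_1,\dots,g_n$ as in (C) and put $u_i=g_i-y-\inf(g_i-y)\ge0$. For $t$ in the standard simplex $\Delta\subset R^n$, let
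$$g_t=\sum t_ig_i\in\mathscr S,\qquad u_t=\sum t_iu_i,\qquad m(t)=\inf u_t .$$
The functions $u_t$ and $g_t-y$ differ by a constant, and $0\le m(t)\le\max_iu_i(0)$.

We first show that every $p\in X$ minimizes some $u_t$. For each $x$, the vector $p-x$ belongs to some $\operatorname{rec}u_i$, and then $u_i(p)\le u_i(x)$. Hence $\max_i(u_i-u_i(p))\ge0$ on $X$. The theorem of the alternative gives $t\in\Delta$ with $u_t(p)=m(t)$.

Next, $m$ is continuous on $\Delta$. It is upper semicontinuous, being an infimum of linear functions of $t$. Given $t$ and $\theta\in(0,1)$, all $s\in\Delta$ near $t$ satisfy $s_i\ge\theta t_i$ for each $i$, whence $m(s)\ge\theta m(t)$. So $m$ is lower semicontinuous too, and by compactness it is uniformly continuous.

Fix $\varepsilon>0$. For an integer $N>n$, associate with $t\in\Delta$ the point $s\in\Delta$ given by $s_i=\lfloor Nt_i\rfloor/\sum_j\lfloor Nt_j\rfloor$. These points form a finite set $\Delta_N$, and
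$$s_i\le\frac N{N-n}\,t_i,\qquad\sum_i|s_i-t_i|\le\frac{2n}{N-n}.$$
If $N$ is large enough, independently of $t$, then every minimizer $p$ of $u_t$ satisfies
$$u_s(p)\le\frac N{N-n}\,m(t)\le m(s)+\varepsilon .$$
Writing $b_s=\inf(g_s-y)$, we conclude that for each $p\in X$ there is $s\in\Delta_N$ with $g_s(p)-b_s\le y(p)+\varepsilon$. Also $g_s-b_s\ge y$ for all $s$. Therefore the $\tau(\mathscr G)$-continuous functional
$$\psi_\varepsilon=\min_{s\in\Delta_N}\,(v_{g_s}-b_s)$$
satisfies $v_y\le\psi_\varepsilon\le v_y+\varepsilon$. It follows that $v_y=\inf_\varepsilon\psi_\varepsilon=\sup_\varepsilon(\psi_\varepsilon-\varepsilon)$ is both upper and lower semicontinuous. $\square$

**Lemma 3.2.** *If $\tau(\mathscr G)$ contains $H(W;\alpha)$ for all weakly open $W$ and all $\alpha$, then (B) holds.*

*Proof.* Suppose (B) fails for $z$, and let $g\in\mathscr S$. There is at most one real $s$ for which $g+sz$ is bounded below. Indeed, two such numbers $s<s'$ would give
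$$g\ge-\tfrac12(s+s')z+\tfrac12(s'-s)|z|-c$$
for some constant $c$, and an integer multiple of $g$ would satisfy (B).

Let $f_k=\max\{0,1+z/k\}$. Clearly $v_g(f_k)\ge\inf g$. If the inequality is strict, the theorem of the alternative gives $t\in[0,1]$ with $g+t(1+z/k)\ge v_g(f_k)$, and necessarily $t\ne0$. Then $g+sz$ is bounded below for some $s\in(0,1/k]$. By the first paragraph, this can occur for only finitely many $k$.

Hence $\langle f_k\rangle$ is $\tau(\mathscr G)$-convergent to the zero function. However, $H(\{|z|<\frac12\};\frac12)$ contains the zero function and contains no $f_k$. $\square$

For sufficiency we must construct points at which the terms of a convergent net are small. The next lemma controls finitely many linear functionals at those points. It is a version for nets of the finite dimensional link between pointwise convergence, epi-convergence and conjugation [13, Theorems 7.17 and 11.34].

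**Lemma 3.3.** *Let $Z\subset X'$ be finite and nonempty, and put $q=\max_{z\in Z}|z|$. Let $F\in\Gamma(X)$ satisfy $F\ge\delta q-c$ for some $\delta>0$ and $c\in R$. Let $\langle F_\lambda\rangle$ be a net in $\Gamma(X)$ with $F_\lambda^*\to F^*$ pointwise on the span of $Z$. If $F(x_0)<\beta$ and $\eta>0$, then for all sufficiently large $\lambda$ there is $x$ with*
$$q(x-x_0)<\eta\quad\text{and}\quad F_\lambda(x)<\beta .$$

*Proof.* The set $K=\operatorname{conv}(Z\cup-Z)$ is a compact neighborhood of $0$ in the span of $Z$, and $F^*\le c$ on $\delta K$. Since $\delta K$ is the convex hull of a finite set, we may assume that $F_\lambda^*\le c+1$ on $\delta K$ for all $\lambda$. In particular, $F_\lambda\ge-c-1$.

If the conclusion fails, we may pass to a subnet along which $F_\lambda(x)\ge\beta$ whenever $q(x-x_0)<\eta$. Choose $M>0$ with $M\eta\ge\beta+c+1$. Then $F_\lambda+Mq(\cdot-x_0)\ge\beta$ on $X$. The theorem of the alternative, applied on the domain of $F_\lambda$, yields $z_\lambda\in MK$ with $F_\lambda-z_\lambda(\cdot-x_0)\ge\beta$. Equivalently,
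$$F_\lambda^*(z_\lambda)\le z_\lambda(x_0)-\beta .$$
Passing to a further subnet, assume that $z_\lambda\to\bar z$.

Fix $t\in(0,1)$. Eventually $w_\lambda=(1-t)(\bar z-z_\lambda)/t$ lies in $\delta K$, and $(1-t)\bar z=(1-t)z_\lambda+tw_\lambda$. Using the convexity of $F_\lambda^*$ and taking limits, we get
$$(1-t)\bar z(x_0)-F(x_0)\le F^*((1-t)\bar z)\le(1-t)(\bar z(x_0)-\beta)+t(c+1).$$
Letting $t\to0$ gives $F(x_0)\ge\beta$, a contradiction. $\square$

**Lemma 3.4.** *Suppose that (B) holds and that $v_y$ is $\tau(\mathscr G)$-continuous for every $y\in X'$. Then $\rho(\mathscr G)$ contains the weak topology, and $\tau(\mathscr G)=\tau_A^{\rho(\mathscr G)}$.*

*Proof.* For $g\in\mathscr S$ and $y\in X'$, the functional $v_{g+y}=v_y\circ T_g$ is $\tau(\mathscr G)$-continuous. So adjoining $X'$ to $\mathscr G$ does not change $\tau(\mathscr G)$, and by Lemma 2.2 it does not change $\rho(\mathscr G)$. We may therefore assume that $X'\subset\mathscr G$.

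Lemma 2.3 gives $\tau(\mathscr G)\subset\tau_A^{\rho(\mathscr G)}$, and the sets $\Omega(y;\alpha)$ are $\tau(\mathscr G)$-open. It remains to show that $H(W;\alpha)$ is $\tau(\mathscr G)$-open for $W\in\rho(\mathscr G)$. Let $\langle f_\lambda\rangle$ be $\tau(\mathscr G)$-convergent to $f$, and let $x_0\in W$ satisfy $f(x_0)<\alpha$. Choose $g_1,\dots,g_m\in\mathscr G$ and $\eta>0$ such that $f(x_0)+4\eta<\alpha$ and
$$\{x:|g_i(x)-g_i(x_0)|<4\eta\text{ for }1\le i\le m\}\subset W .$$
Let $y_i$ be a subgradient of $g_i$ at $x_0$, so that $k_i=g_i-y_i$ is minimal at $x_0$. Choose $y_0\in X'$ with
$$\inf(f-y_0)>(f-y_0)(x_0)-\eta .$$
Put $Z=\{y_0,\dots,y_m\}$ and $q=\max_{z\in Z}|z|$.

We need one more member of $\mathscr S$, which grows like $q$ and is almost minimal at $x_0$. Adding the functions supplied by (B) for the members of $Z$, we obtain $g_0\in\mathscr S$, $w\in X'$ and $c\in R$ with $g_0\ge w+q-c$. Let $w_0$ be a subgradient of $g_0$ at $x_0$. For $\delta\in(0,1)$ put
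$$k_0=(1-\delta)(g_0-w_0)+\delta(g_0-w).$$
This is $g_0$ plus a member of $X'$, so $k_0\in\mathscr S$. Moreover,
$$k_0\ge(1-\delta)(g_0-w_0)(x_0)+\delta(q-c),$$
and hence $k_0(x_0)-\inf k_0\le\delta\bigl((g_0-w)(x_0)+c\bigr)$. Fix $\delta$ so small that this bound is less than $\eta$.

Now let $k=k_0+k_1+\dots+k_m-y_0\in\mathscr S$, and put $F=f+k$ and $F_\lambda=f_\lambda+k$. The functions $f-y_0,k_1,\dots,k_m$ are bounded below, so $F-\delta q$ is bounded below. Also $F_\lambda^*(y)=-v_{k-y}(f_\lambda)\to F^*(y)$ for each $y\in X'$. By Lemma 3.3 and the continuity of $v_{-y_0}$, for all sufficiently large $\lambda$ there is a point $x$ with
$$q(x-x_0)<\eta,\qquad F_\lambda(x)<F(x_0)+\eta,\qquad\inf(f_\lambda-y_0)>(f-y_0)(x_0)-\eta .$$
Consider the increments
$$D=(f_\lambda-y_0)(x)-(f-y_0)(x_0),\qquad D_i=k_i(x)-k_i(x_0)\quad(0\le i\le m).$$
Their sum is less than $\eta$, while $D>-\eta$, $D_0>-\eta$, and $D_i\ge0$ for $i\ge1$. Consequently $D<2\eta$, and $0\le D_i<3\eta$ for $i\ge1$. Since $|y_i(x-x_0)|<\eta$ for $0\le i\le m$, we obtain
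$$f_\lambda(x)<f(x_0)+3\eta<\alpha,\qquad|g_i(x)-g_i(x_0)|<4\eta\quad(1\le i\le m).$$
Thus $x\in W$ and $f_\lambda\in H(W;\alpha)$. $\square$

**Theorem 3.5.** *Let $X$ be a Hausdorff locally convex space, and let $\mathscr G$ be a family of continuous convex real functions on $X$.*

(1) *If $\tau(\mathscr G)=\tau_A$, then (A), (B) and (C) hold.*

(2) *Suppose that $\mathscr G$ contains $X'$ or is closed under positive multiples. If (B) and (C) hold, then $\tau(\mathscr G)=\tau_A^{\rho(\mathscr G)}$. In particular, $\tau(\mathscr G)=\tau_A$ if and only if (A), (B) and (C) hold.*

(3) *For arbitrary $\mathscr G$, we have $\tau(\mathscr G)=\tau_A$ if and only if (A) and (B) hold and $f\to f^*(y)$ is $\tau(\mathscr G)$-continuous for every $y\in X'$.*

*Proof.* Suppose $\tau(\mathscr G)=\tau_A$. Lemma 2.2 gives (A), and Lemma 3.2 gives (B). By Lemma 2.3 each $v_y$ is continuous, so Lemma 3.1(1) gives (C). This proves (1) and, as $f^*(y)=-v_{-y}(f)$, the necessity in (3). The sufficiency in (3) follows from Lemma 3.4.

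In (2), each $v_y$ is $\tau(\mathscr G)$-continuous. This holds by definition if $X'\subset\mathscr G$, and by Lemma 3.1(2) if $\mathscr G=\mathscr G^+$. So Lemma 3.4 applies again. $\square$

Beer's theorem is the case in which $\mathscr G$ consists of all perturbations. Combining Theorem 3.5 with Lemma 2.1 gives a criterion with no hypothesis on the family.

**Corollary 3.6.** *Let $\mathscr G$ be any family of perturbations. Then $\tau_A$ is the weakest topology making the value functional, the maps $f\to tf$ $(t>0)$ and the maps $f\to f+g$ $(g\in\mathscr G)$ continuous if and only if $\mathscr G^+$ satisfies (A), (B) and (C).* $\square$

**Example.** The three conditions are independent, even when $\mathscr G=\mathscr G^+$. On an infinite dimensional normed space, $X'\cup\{|z|:z\in X'\}$ fails only (A). On $R^d$, the family $X'$ fails only (B). On a nonzero normed space, the family of all nonnegative perturbations fails only (C). Indeed, if $g\ge0$ and $d\in\operatorname{rec}(g-y)$, then $-ny(d)\le g(0)$ for all $n$, so $\operatorname{rec}(g-y)\subset\{y\ge0\}$.

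**Example.** On $R^d$, the least size of a family with the property in Corollary 3.6 is $d+1$. Take the coordinates $x_1,\dots,x_d$ together with
$$g_0(x)=\|x\|_1-2\sum_ix_i .$$
Conditions (A) and (B) are clear. Given $y\in R^d$ and a sign vector $e\in\{-1,1\}^d$, choose $T>0$ so large that every $t_i=y_i+T(2-e_i)$ is positive. Then
$$Tg_0(x)+\sum_it_ix_i-y\cdot x=T(\|x\|_1-e\cdot x).$$
This function is nonnegative, and its recession cone contains the orthant determined by $e$. So (C) holds.

Conversely, given $d$ perturbations, choose subgradients $z_1,\dots,z_d$ of them at $0$, and choose $w\ne0$ with $z_i(w)\ge0$ for all $i$. Every nonnegative combination $g$ of these perturbations attains its minimum over the segment $[0,w]$ at $0$. Hence no such $v_g$ separates $I(\cdot,[0,w])$ from $I(\cdot,\{0\})$, whereas $\tau_A$ is Hausdorff.

**Example.** The hypothesis on $\mathscr G$ in Theorem 3.5(2) cannot simply be omitted. On the line, let $\mathscr G$ consist of the functions
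$$g_s(x)=\max\{s(x+1),\lceil s\rceil(x+1)\},\qquad h_s(x)=\max\{\lfloor s\rfloor(x-1),s(x-1)\}\qquad(s\in R).$$
The function $g_1$ gives (A), and the integer multiples of $g_{1/2}$ give (B). The functions $g_s(x)-sx$ and $h_s(x)-sx$ are bounded below, the first nondecreasing and the second nonincreasing. This gives (C).

However, every member of $\mathscr S$ is affine on $[-1,1]$ with integer slope. Consider the functions $x/2$ and $\max\{x,0\}-\frac12$ on $[-1,1]$, extended by $\infty$. Adding $nx$, with $n$ an integer, gives both the infimum $-|n+\frac12|$. So $\tau(\mathscr G)$ is not Hausdorff.

## 4. A single nonlinear perturbation

From now on $X$ is a normed space. A norm is *Kadec* if the weak and norm topologies agree on its unit sphere. Equivalently, $X'$ and the norm together generate the norm topology. Separable normed spaces and weakly compactly generated Banach spaces admit equivalent Kadec norms, while $\ell_\infty$ does not [8, Chapters II and VII].

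The renorming step in the next proof is in substance Raja's criterion for Kadec renormability in terms of countably many convex sets [12]. We include the short argument for the form we need.

**Theorem 4.1.** *For a normed linear space $X$, the following are equivalent:*

(1) *$X$ admits an equivalent Kadec norm;*

(2) *there is a single perturbation $g$ with $\tau(X'\cup\{g\})=\tau_A$;*

(3) *there is a family $\mathscr G$ of perturbations, all but countably many of them affine, with $\tau(\mathscr G)=\tau_A$.*

*Moreover, an equivalent norm can serve as $g$ in (2) if and only if it is Kadec.*

*Proof.* If $g$ is an equivalent norm, then $X'\cup\{g\}$ satisfies (B) and (C). It satisfies (A) exactly when $g$ is Kadec. Theorem 3.5 therefore gives the last assertion and $(1)\Rightarrow(2)$. The implication $(2)\Rightarrow(3)$ is trivial.

Assume (3). By (A), there is a sequence of perturbations $g_n$ which, together with $X'$, generates the norm topology. Let $C_1,C_2,\dots$ list the sets $\{g_n\le r\}$, where $r>\inf g_n$ is rational. Choose an interior point $c_j$ of $C_j$, and let $\mu_j(x)$ be the Minkowski functional of $C_j-c_j$ evaluated at $x-c_j$. The function $\mu_j$ is convex and Lipschitz, say with constant $L_j>0$. Also $\{\mu_j<1\}$ is the interior of $C_j$. Define
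$$\phi(x)=\|x\|+\sum_{j=1}^\infty\frac{\mu_j(x)+\mu_j(-x)-2\mu_j(0)}{2^jL_j}.$$
Then $\phi$ is even, convex and continuous, and $\|x\|\le\phi(x)\le3\|x\|$. So $\{\phi\le1\}$ is the unit ball of an equivalent norm, and $\phi=1$ on its unit sphere.

Let $x_\lambda\to x$ weakly on that sphere. For each $j$, both $2^{-j}L_j^{-1}\mu_j$ and $\phi-2^{-j}L_j^{-1}\mu_j$ are continuous and convex, hence weakly lower semicontinuous. Their sum is constant on the sphere, so $\mu_j(x_\lambda)\to\mu_j(x)$.

Suppose $g_n(x)<r$ with $r$ rational, and let $C_j=\{g_n\le r\}$. Then $\mu_j(x)<1$, so eventually $\mu_j(x_\lambda)<1$ and $g_n(x_\lambda)\le r$. Since $g_n$ is weakly lower semicontinuous, it follows that $g_n(x_\lambda)\to g_n(x)$ for every $n$. Hence $x_\lambda\to x$ in norm, and the new norm is Kadec. $\square$

Thus, in any normed space, either one nonaffine perturbation is enough or no countable set of them is. The second case occurs for $\ell_\infty$.

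## 5. The Young-Fenchel transform without reflexivity

By Fenchel duality,
$$(f+\|\cdot\|)^*(y)=\min\{f^*(z):\|z-y\|\le1\}.$$
For a Kadec norm, this function and $f^*$ already determine $\tau_A$. No further multiples of the norm are needed. In a reflexive space with a sufficiently regular norm, a similar statement for sequences, with the squared norm, follows from [2, Theorem 4.4] and Attouch's description of Mosco convergence by Moreau-Yosida approximates [1].

**Theorem 5.1.** *For a normed linear space $X$, the following are equivalent:*

(1) *the norm of $X$ is Kadec;*

(2) *a net $\langle f_\lambda\rangle$ in $\Gamma(X)$ is $\tau_A$-convergent to $f\in\Gamma(X)$ if and only if $f_\lambda^*\to f^*$ and $(f_\lambda+\|\cdot\|)^*\to(f+\|\cdot\|)^*$ pointwise on $X'$.*

*Proof.* $(2)\Rightarrow(1)$. If $x_\lambda\to x$ weakly and $\|x_\lambda\|\to\|x\|$, apply (2) to the functions $I(\cdot,\{x_\lambda\})$ and use Lemma 2.2.

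$(1)\Rightarrow(2)$. By Lemma 2.3, $\tau_A$-convergence implies both pointwise convergences. Conversely, assume them. The sets $\Omega(y;\alpha)$ are handled by the first, so let $W$ be norm open and let $x_0\in W$ satisfy $f(x_0)<\alpha$. Choose $\eta>0$ and a finite set $Z\subset X'$ such that $f(x_0)+3\eta<\alpha$ and $W$ contains every $x$ with
$$\max_{z\in Z}|z(x-x_0)|<\eta\quad\text{and}\quad\bigl|\|x\|-\|x_0\|\bigr|<2\eta .$$
Enlarge $Z$ so that it contains a subgradient $y_1$ of the norm at $x_0$, and a functional $y_0$ with $\inf(f-y_0)>(f-y_0)(x_0)-\eta$.

Lemma 3.3 applies to $F=f-y_0+\|\cdot\|$ and $F_\lambda=f_\lambda-y_0+\|\cdot\|$. For all large $\lambda$ it gives $x$ with $\max_{z\in Z}|z(x-x_0)|<\eta$ and $D+E<\eta$, where
$$D=(f_\lambda-y_0)(x)-(f-y_0)(x_0),\qquad E=\|x\|-\|x_0\| .$$
Here $E\ge y_1(x-x_0)>-\eta$. Also $D>-\eta$ eventually, because $f_\lambda^*(y_0)\to f^*(y_0)$. So $D$ and $E$ are both less than $2\eta$. Hence $x\in W$ and $f_\lambda(x)<f(x_0)+3\eta<\alpha$. $\square$

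Beer proved that, for reflexive $X$, a sequence is $\tau_A$-convergent exactly when the conjugates converge both pointwise and in the sense of Mosco. He left open whether reflexivity is needed [2, §4]. We close by recording the answer for Banach spaces. The positive half is a familiar duality argument (compare [7, §5]), and the role of reflexivity parallels [4].

Let $\omega$ be the weak or the weak\* topology of $X'$, and consider the following condition on $f,f_1,f_2,\ldots\in\Gamma(X)$:

$(M_\omega)$ $\ f_n^*\to f^*$ pointwise, and $f^*(y)\le\liminf f_n^*(y_n)$ whenever $y_n\to y$ in $\omega$.

When $\omega$ is the weak topology, this is Mosco plus pointwise convergence of the conjugates.

**Theorem 5.2.** *Let $X$ be a Banach space. Then $f=\tau_A\text{-}\lim f_n$ implies $(M_\omega)$. The converse holds for all sequences if and only if the unit ball of $X'$ is $\omega$-sequentially compact. For the weak topology, this means that $X$ is reflexive.*

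*Proof.* Let $f=\tau_A\text{-}\lim f_n$. The conjugates converge pointwise by Lemma 2.3. Let $y_n\to y$ in $\omega$, so that $M=\sup\|y_n\|$ is finite. If $f(x)$ is finite and $\varepsilon>0$, then eventually there is $x_n$ with $\|x_n-x\|<\varepsilon$ and $f_n(x_n)<f(x)+\varepsilon$. Therefore $f_n^*(y_n)\ge y_n(x)-f(x)-(M+1)\varepsilon$, and $(M_\omega)$ follows.

Next suppose that the ball is $\omega$-sequentially compact, that $(M_\omega)$ holds, and that $\tau_A$-convergence fails. Then there are $x_0$ and $\alpha>f(x_0)$ such that, for infinitely many $n$, we have $f_n\ge\alpha$ on a fixed ball about $x_0$. Pointwise convergence at a point where $f^*$ is finite shows that the $f_n$ eventually share a continuous affine minorant. So for some $M>0$ we have $f_n+M\|\cdot-x_0\|\ge\alpha$ on $X$ for infinitely many $n$. For these $n$, Fenchel duality gives $y_n$ with
$$\|y_n\|\le M,\qquad f_n^*(y_n)\le y_n(x_0)-\alpha .$$
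Take a subsequence that is $\omega$-convergent to some $y$, and put $y_n=y$ at all other indices. Then $(M_\omega)$ gives $f^*(y)\le y(x_0)-\alpha$. This means $f(x_0)\ge\alpha$, a contradiction.

Finally, suppose that the ball is not $\omega$-sequentially compact. After normalizing, we obtain unit vectors $z_n\in X'$ with no $\omega$-convergent subsequence. Put $f_n=\max\{0,1+z_n\}$ and $f=0$. Then $f_n^*(tz_n)=-t$ for $0\le t\le1$, and $f_n^*=\infty$ elsewhere. A nonzero functional lies on only finitely many of the segments $[0,z_n]$, so $f_n^*\to I(\cdot,\{0\})=f^*$ pointwise. If a subsequence of points $t_nz_n$, with $t_n\in[0,1]$, is $\omega$-convergent, then $t_n\to0$ along it. Hence $(M_\omega)$ holds. But $f_n\ge\frac12$ on the ball of radius $\frac12$ about $0$, so $\langle f_n\rangle$ is not $\tau_A$-convergent to $f$.

The last assertion is the Eberlein-Šmulian theorem. $\square$
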